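# Uniform Error Bounds for Linear Optimization over γ-paraconvex Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a multifunction from $\mathbb R^m$ to $\mathbb R^k$ whose inverse has closed values and is γ-paraconvex, $1<\gamma\le2$. We minimize a linear cost over the solutions of $b\in F(x)$, and ask what holds for almost every cost with finite optimal value, simultaneously for all $b$ in the interior of the range. We prove that all optimal sets have dimension less than $k/\gamma$. For $k=1$, the optimal solution satisfies a global error bound of mixed order, locally uniformly in $b$. Its order near the solution can be any positive number below $(\gamma-1)/(2\gamma)$, and the order $1/4$ is attained when $\gamma=2$. For general $k$ we estimate the widths of the nearly optimal sets. Examples show that neither the dimension bound nor the exponents can be improved.

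**Keywords** Error bound · γ-paraconvex multifunction · Generic uniqueness · Morse–Sard theorem

**Mathematics Subject Classifications (2020)** 49J53 · 90C31 · 52A20

## 1 Introduction

An important feature of Hoffman's error bound [10] for linear inequalities is that one constant serves for all right-hand sides. Error bounds for the inclusion

$$b\in F(x),\tag{1.1}$$

where $F$ is a convex multifunction, were obtained by Robinson [21] and by Li and Singer [15]. Huang and Li [11] replaced convexity by the γ-paraconvexity of $F^{-1}$, a notion going back to Rolewicz [22] (see also [12]). This means that for some $r\ge0$, all $y_1,y_2$ and all $\lambda\in(0,1)$,

$$\lambda F^{-1}(y_1)+(1-\lambda)F^{-1}(y_2)\subseteq F^{-1}(\lambda y_1+(1-\lambda)y_2)+r\min\{\lambda,1-\lambda\}\|y_1-y_2\|^\gamma B,\tag{1.2}$$

where $B$ is the closed unit ball. Under interiority and recession conditions, they estimated the distance to $F^{-1}(b)$ uniformly under small perturbations of $b$.

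The set $F^{-1}(b)$ is convex and usually large. The simplest way to single out one of its points is to minimize a linear cost. For a normed space $X$, a multifunction $F:X\to2^{\mathbb R^k}$, $u\in X^*$ and $\tau\ge0$, put

$$v(b,u):=\inf\{\langle u,x\rangle:b\in F(x)\},\qquad S_\tau(b,u):=\{x\in F^{-1}(b):\langle u,x\rangle\le v(b,u)+\tau\},$$

and $S(b,u):=S_0(b,u)$. We consider the following question.

**Question** Does a typical cost $u$ select a unique solution of (1.1) for all $b\in\operatorname{int}F(X)$ at once? Does this solution satisfy an error bound that is uniform under perturbations of $b$?

For one fixed closed convex feasible set in $\mathbb R^m$ the answer is classical. By Alexandrov's theorem [1], almost every cost with finite value has a unique minimizer, with an error bound of order $1/2$. Refinements, and results for typical pairs $(b,u)$ in semialgebraic problems, are given in [5, 7, 8]. However, the exceptional set of costs depends on $b$, and there are uncountably many $b$.

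The closest general result for all parameter values that we know is due to Bernard and Contreras [4] (see also [3]). After a generic linear perturbation, all members of a $k$-parameter affine family of linear functionals on a compact convex set have optimal sets of dimension at most $k$. Applied to the Lagrangian, their method gives $\dim S(b,u)\le k$ for convex $F$. This does not give uniqueness for any $k\geq 1$. In convex geometry, the directions of segments and balls on a convex surface were studied in [9], and those parallel to a fixed subspace in [14, 20]. These works are close to the qualitative, convex part of our question; see Remark 2.1.

In this paper we assume (1.2) with $1<\gamma\le2$. We first show that for a typical cost,

$$\dim S(b,u)<k/\gamma,\qquad\forall\,b\in\operatorname{int}F(X).\tag{1.3}$$

Here $X$ may be infinite dimensional, provided that the costs range over a separable Fréchet space separating its points. For convex $F$, this replaces "at most $k$" by "less than $k/2$".

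Our main results are quantitative. Let $X=\mathbb R^m$, let $F^{-1}$ have closed values, and let $k/\gamma<j\le m$. For almost every cost with finite value, and locally uniformly in $b\in\operatorname{int}F(X)$, the set $S_\tau(b,u)$ lies within distance $O(\tau^{\theta_j}|\log\tau|^{1/j})$ of an affine subspace of dimension $j-1$ as $\tau\to0$, where

$$\theta_j:=\frac12\Big(1-\frac{k}{j\gamma}\Big).\tag{1.4}$$

For $k=1$ this yields a global error bound whose order near the solution is any positive $\theta<(\gamma-1)/(2\gamma)$. When $\gamma=2$, and so for every convex $F$, we reach the order $1/4$ itself. No recession condition is needed.

Finally, we show that (1.3) and (1.4) are sharp. For $k\ge2$ there need be no uniform error bound of any positive order, even for convex $F$. We do not decide whether the logarithm can be removed when $\gamma<2$ or $j\ge2$.

Throughout, $G:=F^{-1}$ and $\Omega:=\operatorname{int}F(X)$. Finite dimensional spaces are Euclidean, $B(z,\delta)$ is a closed ball, and $[t]_+:=\max\{t,0\}$. We write $|A|$ for Lebesgue outer measure, and $\mathcal H^s$, $\mathcal H^s_\infty$ and $\dim_H$ for Hausdorff measure, content and dimension. The letters $C$ and $c_*$ denote positive constants that may change from line to line. For an integer $j\ge1$, let

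$$\Sigma_j:=\{u\in X^*:\dim S(b,u)\ge j\text{ for some }b\in\Omega\},$$

where $\dim\emptyset=-1$. The $j$-th width of a nonempty set $A\subseteq\mathbb R^m$ is

$$\mathrm w_j(A):=\inf_L\ \sup_{x\in A}\mathrm d(x,L),$$

where $L$ ranges over the affine subspaces of dimension $j-1$. Thus $\mathrm w_1(A)\le\operatorname{diam}A\le2\mathrm w_1(A)$.

## 2 A Morse–Sard Type Theorem for γ-paraconvex Multifunctions

The following hypothesis is in force in Sections 2 and 3.

**Assumption 1** $1<\gamma\le2$, the inclusion (1.2) holds, and $\Omega\ne\emptyset$.

It implies that $F(X)$ and all the sets $G(y)$ are convex. Convex multifunctions correspond to $\gamma=2$ and $r=0$.

When $v(b,u)$ is finite, we call $q\in\mathbb R^k$ a *multiplier* at $(b,u)$ if

$$\langle u,x\rangle\ge v(b,u)+\langle q,y-b\rangle-r\|u\|\,\|y-b\|^\gamma,\qquad\forall\,y\in\mathbb R^k,\ x\in G(y).\tag{2.1}$$

The first lemma collects standard properties of paraconvex functions in the form that we need.

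**Lemma 2.1** *The convex cone $D:=\{u\in X^*:v(b,u)>-\infty\}$ does not depend on $b\in\Omega$. Let $Q\subset\Omega$ be compact and $u\in D$. Then $\mathrm d(0,G(\cdot))$ is bounded on $Q$, the function $v(\cdot,u)$ is Lipschitz on $Q$, and there is $C$ such that a multiplier of norm at most $C$ exists at $(b,u)$ for every $b\in Q$.*

*Proof* By (1.2), the functions $\varphi=\mathrm d(0,G(\cdot))$ and $\varphi=v(\cdot,u)$ satisfy

$$\varphi(\lambda y_1+(1-\lambda)y_2)\le\lambda\varphi(y_1)+(1-\lambda)\varphi(y_2)+r'\min\{\lambda,1-\lambda\}\|y_1-y_2\|^\gamma\tag{2.2}$$

on $F(X)$, with $r'=r$ and $r'=r\|u\|$ respectively. By induction on the number of vertices, they are bounded above on every polytope in $F(X)$, and hence on compact subsets of $\Omega$. If $v(\cdot,u)$ takes the value $-\infty$, then (2.2) shows that it equals $-\infty$ throughout $\Omega$. So $D$ is independent of $b$.

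Let $u\in D$ and $\varphi=v(\cdot,u)$. Applying (2.2) to $y$ and $2b-y$ bounds $\varphi$ below near any $b\in\Omega$. Choose $\eta>0$ with $Q+2\eta B\subset\Omega$. Then $\varphi$ is bounded on this set.

For distinct $y_1,y_2\in Q+\eta B$, put $y_3:=y_2+\eta(y_2-y_1)/\|y_2-y_1\|$. Then $y_2=\lambda y_3+(1-\lambda)y_1$ with $\lambda\le\|y_2-y_1\|/\eta$, and (2.2) gives $\varphi(y_2)-\varphi(y_1)\le C\|y_2-y_1\|$.

At a point of differentiability of $\varphi$, letting $\lambda\to0^+$ in (2.2) shows that the gradient is a multiplier. Such points are dense in $\Omega$, and passing to the limit in (2.1) gives a multiplier of norm at most $C$ at each $b\in Q$. □

We shall use a version of Minty's parametrization [18] that depends on a scale $\delta>0$. Given $M\ge1$, put $\Lambda:=4M\delta^{\gamma-2}$. Considering $s\le\delta$ and $s>\delta$ separately, we get

$$Ms^\gamma\le M\delta^\gamma+\tfrac14\Lambda s^2,\qquad\forall\,s\ge0.\tag{2.3}$$

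To a pair $(b,q)$ we associate the point $z_\delta:=b+q/\Lambda$. For two pairs $(b,q)$ and $(\tilde b,\tilde q)$, write $\Delta b=\tilde b-b$, and similarly for other quantities. Since $\Delta q=\Lambda(\Delta z_\delta-\Delta b)$, inequality (2.3) gives

$$\langle\Delta q,\Delta b\rangle+2M\|\Delta b\|^\gamma\le\tfrac12\Lambda\|\Delta z_\delta\|^2+2M\delta^\gamma.\tag{2.4}$$

The right-hand side is at most $4M\delta^\gamma$ when $\|\Delta z_\delta\|\le\delta$.

**Lemma 2.2** *Let $M\ge1$, and let $\Gamma$ be a nonempty compact set of points $p=(b,q,c,t)\in\mathbb R^k\times\mathbb R^k\times\mathbb R\times\mathbb R^j$. Suppose that*

$$\|\Delta t\|\le\Delta c-\langle q,\Delta b\rangle+M\|\Delta b\|^\gamma,\qquad\forall\,p,\tilde p\in\Gamma.\tag{2.5}$$

*Then the projection of $\Gamma$ on the $t$-coordinate is $\mathcal H^{k/\gamma}$-null.*

*Proof* Adding (2.5) to the same inequality with $p$ and $\tilde p$ exchanged, we obtain

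$$2\|\Delta t\|\le\langle\Delta q,\Delta b\rangle+2M\|\Delta b\|^\gamma.\tag{2.6}$$

Let $\zeta(p):=b$ if $\gamma<2$, and $\zeta(p):=b+q/(4M)$ if $\gamma=2$. In both cases $z_\delta\to\zeta$ uniformly on $\Gamma$ as $\delta\to0$. Put $Z:=\zeta(\Gamma)$ and $T(A):=\{t:p\in\Gamma,\ \zeta(p)\in A\}$.

*Step 1.* We claim that

$$\mathcal H_\infty^{k/\gamma}(T(A))\le C|A|,\qquad\forall\,A\subseteq\mathbb R^k.\tag{2.7}$$

By countable subadditivity, it suffices to treat a cube $A$. For small $\delta$, the set $z_\delta(\zeta^{-1}(A))$ lies in the doubled cube, which is covered by $C|A|\delta^{-k}$ sets of diameter at most $\delta$. By (2.4) and (2.6), $T(A)$ is covered by equally many sets of diameter at most $2M\delta^\gamma$. This proves (2.7).

*Step 2.* We claim that for almost every $z\in Z$,

$$\liminf_{\delta\to0}\ \delta^{-\gamma}\operatorname{diam}T(B(z,\delta))=0.\tag{2.8}$$

Let $z=\zeta(p_0)$ be a density point of $Z$, and fix an integer $N\geq 1$. For small $\delta$, every point of $B(z,\delta)$ is within $\delta/N^2$ of $Z$. So each $p\in\Gamma$ with $\zeta(p)\in B(z,\delta)$ ends a chain $p_0,p_1,\dots,p_N=p$ in $\Gamma$ such that $\zeta(p_i)\in B(z,2\delta)$ and

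$$\Big\|\zeta(p_{i+1})-\zeta(p_i)-\frac{\zeta(p)-z}N\Big\|\le\frac{2\delta}{N^2}.\tag{2.9}$$

In particular, $\|\zeta(p_{i+1})-\zeta(p_i)\|\le3\delta/N$.

If $\gamma=2$, then $z_\delta=\zeta$ at every scale, so (2.4) and (2.6) give $\|\Delta t\|\le M\|\Delta\zeta\|^2$. Summing along the chain gives $\|t-t_0\|\le9M\delta^2/N$, and (2.8) follows.

Now let $\gamma<2$. We first control the oscillation of $q$. Define the continuous function

$$f(y):=\max_{p\in\Gamma}\{c+\langle q,y-b\rangle-M\|y-b\|^\gamma\}.$$

By (2.5), $f(b)=c$ for $p\in\Gamma$. Hence

$$f(y)\ge f(b)+\langle q,y-b\rangle-M\|y-b\|^\gamma,\qquad\forall\,p\in\Gamma,\ y\in\mathbb R^k.\tag{2.10}$$

Let $A_\delta f(y)$ be the mean of $f$ on $B(y,\delta)$. Since

$$\tfrac12(\|a+h\|^\gamma+\|a-h\|^\gamma)\le(\|a\|^2+\|h\|^2)^{\gamma/2}\le\|a\|^\gamma+\|h\|^\gamma,$$

the function $\omega_\delta:=A_\delta f-f+M\delta^\gamma$ is nonnegative. Take a smooth, compactly supported $\chi\ge0$ equal to $1$ on $Z$. Then

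$$\int\chi\,\omega_\delta=\int f\,(A_\delta\chi-\chi)+M\delta^\gamma\int\chi=O(\delta^\gamma).$$

By Fatou's lemma, for almost every $z\in Z$ there is $K$ such that $\omega_{4\delta}(z)\le K\delta^\gamma$ along a sequence $\delta\to0$. Take a density point $z$ with this property, and take $\delta$ in the sequence.

Put $g(y):=f(y)-f(z)-\langle q_0,y-z\rangle$. By (2.10), the function $g+M(4\delta)^\gamma$ is nonnegative on $B(z,4\delta)$, and its mean there is $\omega_{4\delta}(z)$. Therefore

$$g(y)\le A_\delta g(y)+M\delta^\gamma\le4^kK\delta^\gamma,\qquad\forall\,y\in B(z,3\delta).$$

If $p\in\Gamma$, $b\in B(z,2\delta)$ and $\|h\|=\delta$, then (2.10) gives

$$\langle q-q_0,h\rangle\le g(b+h)-g(b)+M\delta^\gamma\le K'\delta^\gamma,\qquad K':=4^kK+5M.$$

Thus $\|q-q_0\|\le K'\delta^{\gamma-1}$ for all such $p$.

We now sum (2.6) along the chain and use (2.9). The main terms telescope, and we get

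$$2\|t-t_0\|\le\frac{\langle q-q_0,b-z\rangle}N+\frac{4K'\delta^\gamma}N+2MN\Big(\frac{3\delta}N\Big)^\gamma\le\Big(\frac{5K'}N+\frac{18M}{N^{\gamma-1}}\Big)\delta^\gamma.$$

Since $K'$ does not depend on $N$ and $\gamma>1$, this proves (2.8).

*Step 3.* Let $\varepsilon>0$. By (2.8) and Vitali's covering theorem, almost all of $Z$ is covered by disjoint balls $B(z_i,\delta_i)\subseteq Z+B$ with $\operatorname{diam}T(B(z_i,\delta_i))\le\varepsilon\delta_i^\gamma$. By (2.7), the uncovered part contributes nothing. Hence

$$\mathcal H_\infty^{k/\gamma}(T(Z))\le C\varepsilon^{k/\gamma}\sum_i\delta_i^k\le C\varepsilon^{k/\gamma}|Z+B|.$$

As $\varepsilon$ is arbitrary, the lemma follows. □

A subset of a separable Fréchet space is *Haar null* if it lies in a Borel set all of whose translates are null for some fixed Borel probability measure. Countable unions of Haar null sets are Haar null [6].

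**Theorem 2.1** *Let Assumption 1 hold and let $j\ge k/\gamma$ be an integer.*

(i) *Let $U$ be a separable Fréchet space that is continuously embedded in $X^*$ and separates the points of $X$. Then $\Sigma_j\cap U$ is meagre and Haar null in $U$.*

(ii) *If $X=\mathbb R^m$ and $j\le m$, then $\Sigma_j$ is Lebesgue null and has σ-finite $\mathcal H^{m-j+k/\gamma}$-measure.*

*Proof* Fix a countable dense set $U_0\subseteq U$. Choose $u_1,\dots,u_j\in U_0$ such that $\pi:=(u_1,\dots,u_j):X\to\mathbb R^j$ is onto. Choose also $a\in\mathbb Q^j$, a rational $\varepsilon>0$ and an integer $R\ge1$. Put $\pi^*h:=\sum_ih_iu_i$ and $M:=1+rR$.

Let $\Gamma_0$ consist of all $(u,b,q,c)\in U\times\Omega\times\mathbb R^k\times\mathbb R$ such that $c=v(b,u)$, the vector $q$ is a multiplier at $(b,u)$, and

$$\max\{\|u\|,\|b\|,\|q\|,|c|\}\le R,\qquad B(a,\varepsilon)\subseteq\pi(S(b,u)\cap RB).$$

Let $\mathcal N$ be the projection of $\overline{\Gamma_0}$ on $U$. It is closed, since the other coordinates range over a compact set.

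The countably many sets $\mathcal N$ obtained in this way cover $\Sigma_j\cap U$. Indeed, if $\dim S(b,u)\ge j$, then $S(b,u)$ contains a $j$-simplex. Since $U_0$ separates points, some $\pi$ maps this simplex onto a $j$-simplex. A multiplier exists by Lemma 2.1.

Take $(u,b,q,c),(\tilde u,\tilde b,\tilde q,\tilde c)\in\Gamma_0$ and $h\in\mathbb R^j$. There is $\tilde x\in S(\tilde b,\tilde u)\cap RB$ with $\langle h,\pi\tilde x\rangle=\langle h,a\rangle+\varepsilon\|h\|$. Then

$$\langle u,\tilde x\rangle\le\tilde c-\langle h,a\rangle-\varepsilon\|h\|+R\|\Delta u-\pi^*h\|.$$

Comparing this with (2.1), we obtain

$$\varepsilon\|h\|\le\Delta c-\langle h,a\rangle-\langle q,\Delta b\rangle+M\|\Delta b\|^\gamma+R\|\Delta u-\pi^*h\|.\tag{2.11}$$

By continuity, (2.11) holds on $\overline{\Gamma_0}$.

(i) Fix $u_0\in U$. Since $\pi^*$ is injective, the set

$$\{(b,q,c-\langle t,a\rangle,\varepsilon t):(u_0+\pi^*t,b,q,c)\in\overline{\Gamma_0}\}$$

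is compact. By (2.11) with $h=\Delta t$, it satisfies (2.5). Since $k/\gamma\le j$, Lemma 2.2 shows that $\{t:u_0+\pi^*t\in\mathcal N\}$ is Lebesgue null in $\mathbb R^j$. This holds for every $u_0$. So the closed set $\mathcal N$ has empty interior, and a Gaussian measure on $\pi^*\mathbb R^j$ shows that it is Haar null.

(ii) Take $U=\mathbb R^m$. The preceding argument and Fubini's theorem give $|\mathcal N|=0$. Write $u=u'+\pi^*t$ with $u'\perp\pi^*\mathbb R^j$. Symmetrizing (2.11) and using (2.4), we get

$$2\varepsilon\|\Delta t\|\le\tfrac12\Lambda\|\Delta z_\delta\|^2+2M\delta^\gamma+2R\|\Delta u'\|.$$

For $\delta\le1$, divide the bounded ranges of $z_\delta$ and $u'$ into pieces of diameters at most $\delta$ and $\delta^\gamma$ respectively. This covers $\mathcal N$ by $C\delta^{-k-\gamma(m-j)}$ sets of diameter at most $C\delta^\gamma$. Hence $\mathcal H^{m-j+k/\gamma}(\mathcal N)<\infty$. □

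**Remark 2.1** For $\gamma=2$, $j=1$ and $k\le2$, Lemma 2.2 is essentially the Morse–Sard theorem for differences of convex functions [19]. The connection between such functions and segments on convex surfaces appears in [20]. The use of density points at a critical exponent is familiar from Sard type theorems; see [2]. For $\gamma<2$, the additional ingredients are the dependence of $z_\delta$ on the scale and the oscillation estimate in Step 2.

We record a consequence in the setting of [4]. Let $L$ be a Tonelli Lagrangian on a closed connected manifold $V$ with first Betti number $k\ge1$. Let $\mathfrak M_h(L)$ be the set of invariant probability measures of least action among those with rotation vector $h\in H_1(V,\mathbb R)$.

We use two known facts. By Mather [17], this set is nonempty, and the projection $\mu\mapsto\bar\mu$ from measures on $TV$ to measures on $V$ is injective on it. By Mañé [16], it is also the set of minimizers among the holonomic probability measures with rotation vector $h$. The holonomic measures form a convex set independent of $L$, on which the rotation vector is affine.

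**Corollary 2.1** *For $u$ in a residual subset of $C^\infty(V)$, we have $\dim\mathfrak M_h(L+u)<k/2$ for every $h$. In particular, if $k\le2$, then for such $u$ every rotation vector has exactly one minimizing measure.*

*Proof* Take $X=C(V)^*\times\mathbb R$ and $U=C^\infty(V)\times\mathbb R$. Let $G(h)$ consist of the pairs $(\bar\mu,\int L\,d\mu)$, where $\mu$ is holonomic with finite action and rotation vector $h$. Then $G$ has convex graph and $\Omega=H_1(V,\mathbb R)$.

For $s>0$, the set $S(h,(su,s))$ is an injective affine image of $\mathfrak M_h(L+u)$. Let $\mathcal B$ be the set of potentials for which the conclusion fails. By Theorem 2.1, $\{(su,s):u\in\mathcal B,\ s>0\}$ is meagre. Hence so is $\mathcal B\times(0,\infty)$, and the Kuratowski–Ulam theorem shows that $\mathcal B$ is meagre. □

The bound that follows from [4] is $k$. That paper treats the larger sets of minimizers with a given cohomology class, for which we claim no improvement.

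## 3 Uniform Error Bounds for Optimal Solutions

In this section we also need the following hypothesis.

**Assumption 2** $X=\mathbb R^m$ and $G$ has closed values.

For a convex function $f$ on $\mathbb R^m$ and $\sigma>0$, recall that

$$\partial_\sigma f(u):=\{x:f(u+h)\ge f(u)+\langle x,h\rangle-\sigma\ \text{ for all }h\}.$$

The next estimate is related to the cap covering technique of [9]. We prove it with the logarithmic Laplace transform, a device used in a similar way by Klartag [13].

**Lemma 3.1** *Let $f:\mathbb R^m\to\mathbb R$ be convex and $R$-Lipschitz. Let $1\le j\le m$, $0<\sigma\le1$ and $\varepsilon>0$. Then*

$$|\{u\in RB:\mathrm w_j(\partial_\sigma f(u))>\varepsilon\}|\le C(\sigma/\varepsilon^2)^j,$$

*where $C$ depends only on $m$ and $R$.*

*Proof* Let $g:=f+\frac12\|\cdot\|^2$, let $g^*$ be its conjugate, and put

$$J(u,p):=g(u)+g^*(p)-\langle u,p\rangle=\sup_h\{\langle p-u,h\rangle-\tfrac12\|h\|^2-f(u+h)+f(u)\}.$$

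Then $J(u,p)\ge\frac12[\|p-u\|-R]_+^2$. Also, $J(u,p)\le2\sigma$ whenever $p\in u+\partial_\sigma f(u)+\sqrt\sigma B$. So $Z(u):=\int e^{-J(u,p)/\sigma}dp$ satisfies

$$c_*\sigma^{m/2}\le e^{-2}\,|\partial_\sigma f(u)+\sqrt\sigma B|\le Z(u)\le C.\tag{3.1}$$

The function

$$\Phi(u):=g(u)+\sigma\log Z(u)=\sigma\log\int e^{(\langle u,p\rangle-g^*(p))/\sigma}dp$$

is smooth. Its Hessian is $\sigma^{-1}A(u)$, where $A(u)$ is the positive definite covariance matrix of the density $e^{-J(u,\cdot)/\sigma}/Z(u)$. In particular, $\nabla\Phi$ is injective. By (3.1), $|\Phi-g|\le C$, so convexity gives $\|\nabla\Phi\|\le C$ on $RB$. By change of variables,

$$\int_{RB}\det A(u)\,du=\sigma^m|\nabla\Phi(RB)|\le C\sigma^m.$$

Let $\bar p$ be the mean of the above density. By Markov's inequality, the ellipsoid $\{p:\langle A(u)^{-1}(p-\bar p),p-\bar p\rangle\le2m\}$ has probability at least $1/2$. The density is at most $1/Z(u)$, so $Z(u)^2\le C\det A(u)$. Consequently,

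$$\int_{RB}Z(u)^2du\le C\sigma^m.\tag{3.2}$$

Suppose that $\mathrm w_j(\partial_\sigma f(u))>\varepsilon$. We can choose $j+1$ points of $\partial_\sigma f(u)$ successively, each at distance greater than $\varepsilon$ from the affine hull of its predecessors. They span a simplex of $j$-volume at least $\varepsilon^j/j!$. By (3.1), $Z(u)\ge c_*\varepsilon^j\sigma^{(m-j)/2}$. The conclusion now follows from (3.2) and Chebyshev's inequality. □

**Lemma 3.2** *Let Assumptions 1 and 2 hold, let $u\in\operatorname{int}D$, and let $Q\subset\Omega$ be compact. There is $C$ such that for all $b\in Q$, $y\in\mathbb R^k$ and $x\in G(y)$,*

$$\|x\|\le C\big(1+[\langle u,x\rangle-v(b,u)]_++\|y-b\|+r\|y-b\|^\gamma\big).\tag{3.3}$$

*In particular, $S(b,u)\ne\emptyset$ for every $b\in\Omega$.*

*Proof* Choose $\eta>0$ such that $u\pm\eta e_i\in D$ for every coordinate vector $e_i$. Applying Lemma 2.1 and (2.1) to these $2m$ costs gives

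$$\langle u,x\rangle-\eta|x_i|\ge-C(1+\|y-b\|+r\|y-b\|^\gamma).$$

Since $v(\cdot,u)$ is bounded on $Q$, this proves (3.3). It follows that $S_1(b,u)$ is compact, so the infimum $v(b,u)$ is attained. □

For a nonempty compact $Q\subset\Omega$ and an integer $R\ge1$, let $D(Q,R)$ be the set of $u\in RB\cap\operatorname{int}D$ with the following property: for every $b\in Q$, we have $S_1(b,u)\subseteq RB$ and there is a multiplier at $(b,u)$ of norm at most $R$.

By Lemmas 2.1 and 3.2, $\operatorname{int}D=\bigcup_RD(Q,R)$. The boundary of the convex set $D$ is null, and $\Omega$ has a countable exhaustion by compact sets. It therefore suffices to prove the estimates below for fixed $Q$ and $R$, and almost every $u\in D(Q,R)$.

Suppose that $D(Q,R)\neq\emptyset$, and let $0<\tau\le1$. Put $M:=1+rR$, $\delta:=\tau^{1/\gamma}$ and $\Lambda:=4M\delta^{\gamma-2}$. For $z\in\mathbb R^k$, define the convex $R$-Lipschitz function

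$$f_{\tau,z}(u):=\sup\{-\langle u,x\rangle-\tfrac12\Lambda\|y-z\|^2:y\in Q,\ x\in G(y)\cap RB\}.$$

The next lemma shows that $O(\tau^{-k/\gamma})$ of these functions control all right-hand sides in $Q$.

**Lemma 3.3** *For $u\in D(Q,R)$ and $b\in Q$, there is $z_0\in Q+RB$ such that*

$$-S_\tau(b,u)\subseteq\partial_{6M\tau}f_{\tau,z}(u),\qquad\forall\,z\in B(z_0,\delta).$$

*Proof* Take a multiplier $q$ with $\|q\|\le R$, and put $z_0:=b+q/\Lambda$. Let $z\in B(z_0,\delta)$ and $\alpha:=v(b,u)+\frac12\Lambda\|b-z\|^2$. For $x'\in G(y)$ and $s:=\|y-b\|$, inequalities (2.1) and (2.3) give

$$\begin{aligned}\langle u,x'\rangle+\tfrac12\Lambda\|y-z\|^2&\ge\alpha+\Lambda\langle z_0-z,y-b\rangle+\tfrac12\Lambda s^2-Ms^\gamma\\&\ge\alpha-\Lambda\delta s+\tfrac14\Lambda s^2-M\tau\ \ge\ \alpha-5M\tau.\end{aligned}$$

Thus $f_{\tau,z}(u)\le-\alpha+5M\tau$. For $x\in S_\tau(b,u)$ and any $h$, we conclude that

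$$f_{\tau,z}(u+h)\ge-\alpha-\tau-\langle x,h\rangle\ge f_{\tau,z}(u)-\langle x,h\rangle-6M\tau.\qquad\square$$

**Theorem 3.1** *Let Assumptions 1 and 2 hold, let $k/\gamma<j\le m$, and let $\theta_j$ be given by (1.4). For almost every $u\in D$ and every compact $Q\subset\Omega$, there is $C$ such that*

$$\mathrm w_j(S_\tau(b,u))\le C\tau^{\theta_j}\big(\log(e/\tau)\big)^{1/j},\qquad\forall\,b\in Q,\ \tau\in(0,1].$$

*Proof* Fix $Q$ and $R$. Put $\tau_n:=2^{-n}$ and $\varepsilon_n:=n^{1/j}\tau_n^{\theta_j}$. Let $E_n$ be the set of $u\in D(Q,R)$ such that $\mathrm w_j(S_{\tau_n}(b,u))>\varepsilon_n$ for some $b\in Q$.

The set $Q+RB$ has a $\tau_n^{1/\gamma}$-net with at most $C\tau_n^{-k/\gamma}$ points. By Lemma 3.3, each $u\in E_n$ satisfies $\mathrm w_j(\partial_{6M\tau_n}f_{\tau_n,z}(u))>\varepsilon_n$ for some $z$ in the net. For large $n$, Lemma 3.1 gives

$$|E_n|\le C\tau_n^{-k/\gamma}(\tau_n/\varepsilon_n^2)^j=Cn^{-2}.$$

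By the Borel–Cantelli lemma, almost every $u\in D(Q,R)$ belongs to only finitely many $E_n$. The estimate follows, since $S_\tau(b,u)$ increases with $\tau$ and lies in $RB$ for $\tau\le1$. □

We now turn to error bounds. The residual of a point $x$ with $F(x)\ne\emptyset$ is

$$\rho:=\mathrm d(b,F(x))+[\langle u,x\rangle-v(b,u)]_+.$$

**Theorem 3.2** *Let Assumptions 1 and 2 hold with $k=1$. Let $0<\theta<(\gamma-1)/(2\gamma)$, or let $\gamma=2$ and $\theta=1/4$. Then almost every $u\in D$ has the following properties. For every $b\in\Omega$, the set $S(b,u)$ consists of one point $\bar x(b)$. For every compact $Q\subset\Omega$, there is $C$ such that*

$$\|x-\bar x(b)\|\le C(\rho^\theta+\rho+r\rho^\gamma)\tag{3.4}$$

*for all $b\in Q$ and all $x\in X$ with $F(x)\ne\emptyset$.*

*Proof* We first prove that for almost every $u\in D(Q,R)$,

$$\operatorname{diam}S_\tau(b,u)\le C\tau^\theta,\qquad\forall\,b\in Q,\ \tau\in(0,1].\tag{3.5}$$

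For $\theta<(\gamma-1)/(2\gamma)$, this follows from Theorem 3.1 with $j=1$.

Let $\gamma=2$ and $\theta=1/4$. Then $\Lambda=4M$, so $f_z:=f_{\tau,z}$ does not depend on $\tau$. Take a compact interval $I\supseteq Q+(R+1)B$ and put $f:=\int_If_z\,dz$. This function is convex and Lipschitz. By Alexandrov's theorem, it has a second order expansion at almost every $u$. At such a point there is $C_u$ with

$$f(u+h)+f(u-h)-2f(u)\le C_u\|h\|^2,\qquad\forall\,h\in\mathbb R^m.$$

Let $x,x'\in S_\tau(b,u)$ be distinct. Put $\sigma:=6M\tau$ and $h:=3\sigma(x'-x)/\|x'-x\|^2$. By Lemma 3.3, for all $z$ in a subinterval of $I$ of length $2\sqrt\tau$,

$$f_z(u+h)+f_z(u-h)-2f_z(u)\ge\langle x'-x,h\rangle-2\sigma=\sigma.$$

For the other $z$, the left-hand side is nonnegative. Integration gives $2\sigma\sqrt\tau\le9C_u\sigma^2/\|x'-x\|^2$. Hence $\|x'-x\|^2\le27MC_u\sqrt\tau$, and (3.5) follows.

By (3.5) and Lemma 3.2, $S(b,u)$ is a single point. To prove (3.4), let $y\in F(x)$, and put $t:=|y-b|$ and $\rho':=t+[\langle u,x\rangle-v(b,u)]_+$. It suffices to prove (3.4) with $\rho'$ in place of $\rho$, since we may then take the infimum over $y$.

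Suppose that $\rho'\le1$, so that $\|x\|\le C$ by (3.3). We use Robinson's argument [21], as in [11, Theorem 2.1]. Fix $\eta>0$ with $Q+\eta B\subset\Omega$. If $t>0$, put $y':=b-\eta(y-b)/t$ and $\lambda:=t/(t+\eta)$, so that $b=\lambda y'+(1-\lambda)y$. By Lemma 2.1, there is $x'\in G(y')$ with $\|x'\|\le C$. Then (1.2) gives $x''\in G(b)$ with

$$\|x-x''\|\le\lambda\big(\|x-x'\|+r(t+\eta)^\gamma\big)\le Ct.$$

If $t=0$, take $x'':=x$. In either case $x''\in S_{C_1\rho'}(b,u)$, with $C_1\ge1$ independent of $b$, $x$ and $y$. So (3.5) proves the required bound when $\rho'\le1/C_1$.

When $\rho'>1/C_1$, inequality (3.3) gives directly

$$\|x-\bar x(b)\|\le C(1+\rho'+r(\rho')^\gamma)\le C(1+C_1)(\rho'+r(\rho')^\gamma).\qquad\square$$

**Remark 3.1** Take $x=\bar x(b')$ in (3.4). Since $v(\cdot,u)$ is locally Lipschitz, the selection $\bar x(\cdot)$ is locally Hölder continuous of order $\theta$ on $\Omega$.

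## 4 Sharpness of the Bounds

Fix $k\ge1$, $1<\gamma\le2$ and $1\le j\le m-1$. We call $F:\mathbb R^m\to2^{\mathbb R^k}$ *admissible* if it has closed graph, satisfies (1.2), is convex when $\gamma=2$, and has

$$\Omega=\mathbb R^k,\qquad D=H\cup\{0\},\qquad\text{where } H:=\{\lambda(-p,1):p\in\mathbb R^{m-1},\ \lambda>0\}.$$

Our examples are built from paraboloids with flat pieces whose slopes depend on the parameter. For $0<\varepsilon\le1$ and $t\in[0,1]^j$, put $P(\varepsilon,t):=\varepsilon(t+\mathbb Z^j)\times\mathbb R^{m-1-j}$. For $a\in\mathbb R^{m-1}$, put

$$g_{\varepsilon,t}(a):=\max_{p\in P(\varepsilon,t)}\{\langle p,a\rangle-\tfrac12\|p\|^2\}=\tfrac12\|a\|^2-\tfrac12\mathrm d(a,P(\varepsilon,t))^2.$$

These functions are convex. Since $\mathrm d(a,P(\varepsilon,t))\le\sqrt j\,\varepsilon/2$, we have

$$0\le\tfrac12\|a\|^2-g_{\varepsilon,t}(a)\le j\varepsilon^2,\qquad\|g_{\varepsilon,t}-g_{\varepsilon,t'}\|_\infty\le\sqrt j\,\varepsilon^2\|t-t'\|.\tag{4.1}$$

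**Lemma 4.1** *Let $\emptyset\ne E\subseteq[0,1]^k$. For $\xi\in E$, let $g_\xi:=g_{\varepsilon_\xi,t_\xi}$ and $P_\xi:=P(\varepsilon_\xi,t_\xi)$. Suppose that for some $K>0$,*

$$\|g_\xi-g_{\xi'}\|_\infty\le K\|\xi-\xi'\|^\gamma,\qquad\forall\,\xi,\xi'\in E.\tag{4.2}$$

*Then there is an admissible $F$ such that for all $\xi\in E$ and $u=\lambda(-p,1)\in H$,*

$$\mathrm w_j(S_\tau(\xi,u))\ge\varepsilon_\xi/2\quad\text{whenever}\quad\tau\ge2\lambda\sqrt j\,\varepsilon_\xi\,\mathrm d(p,P_\xi).\tag{4.3}$$

*In particular, $u\in\Sigma_j$ if $p\in P_\xi$ for some $\xi\in E$.*

*Proof* Let $G(y)\subset\mathbb R^{m-1}\times\mathbb R$ be the epigraph of $\Psi(y,\cdot)$, where

$$\Psi(y,a):=\sup_{\xi\in E}\{g_\xi(a)+K\|y\|^2-K\|y-\xi\|^\gamma\}.$$

The functions under the supremum are locally equi-Lipschitz, so $G$ has closed graph. They are jointly convex when $\gamma=2$.

In general, the gradient of $\|\cdot\|^\gamma$ is globally Hölder continuous of order $\gamma-1$. So these functions satisfy the convexity inequality in $(y,a)$ up to an error $r\min\{\lambda,1-\lambda\}\|y_1-y_2\|^\gamma$, with $r$ independent of $\xi$. The same holds for $\Psi$, which gives (1.2). For each $y$, the function $\Psi(y,\cdot)-\frac12\|\cdot\|^2$ is bounded. Hence $D=H\cup\{0\}$, and $F:=G^{-1}$ is admissible.

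By (4.2), $\Psi(\xi,\cdot)=g_\xi+K\|\xi\|^2$ for $\xi\in E$. To prove (4.3), we may assume that $u=(-p,1)$. Up to an additive constant, the cost of $(a,\Psi(\xi,a))$ is

$$\psi(a):=\tfrac12\|a-p\|^2-\tfrac12\mathrm d(a,P_\xi)^2.$$

Put $\sigma:=\mathrm d(p,P_\xi)$ and $\mu:=\sqrt j\,\varepsilon_\xi/2$, so that $\sigma\le\mu$. Since $\mathrm d(a,P_\xi)\le\min\{\mu,\|a-p\|+\sigma\}$, we have $\psi\ge-\sigma\mu$ everywhere.

Let $p'\in P_\xi$ be a point nearest to $p$. On the cube $p'+[-\varepsilon_\xi/2,\varepsilon_\xi/2]^j\times\{0\}$ we have $\mathrm d(a,P_\xi)=\|a-p'\|$, and hence $\psi\le\frac32\sigma\mu$. For $\tau\ge4\sigma\mu$, the projection of $S_\tau(\xi,u)$ on the first $j$ coordinates therefore contains a ball of radius $\varepsilon_\xi/2$. An affine subspace of dimension $j-1$ projects into a hyperplane of $\mathbb R^j$, so (4.3) follows. □

The next lemma is a standard Cantor set construction, of the kind used since Whitney [23] to produce large sets of critical values.

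**Lemma 4.2** *Let $0<d<k$ and $0<s\le j$. Every cube in $\mathbb R^k$ contains a compact set $E$ for which there are $\phi:E\to[0,1]^j$ and $L\geq 1$ with*

$$\|\phi(\xi)-\phi(\xi')\|\le L\|\xi-\xi'\|^{d/s},\qquad\dim_H\phi(E)=s.$$

*If $s=j$, we can take $\phi(E)=[0,1]^j$.*

*Proof* For an integer $n\ge1$ and $0<\alpha\le n$, put $\kappa:=2^{-n/\alpha}$. Divide a binary sequence $\omega$ into consecutive blocks $\omega^{(0)},\omega^{(1)},\ldots\in\{0,1\}^n$, and let

$$\Theta_{n,\alpha}(\omega):=(1-\kappa)\sum_{i\ge0}\kappa^i\omega^{(i)}.$$

If the longest common initial segment of two sequences has length $N$, the distance between their images lies between $(1-2\kappa)2^{-N/\alpha}$ and $C2^{-N/\alpha}$. The range is $[0,1]^n$ when $\alpha=n$. When $\alpha<n$, we have $\kappa<1/2$ and the range is a self-similar set of dimension $\alpha$. Take $\phi:=\Theta_{j,s}\circ\Theta_{k,d}^{-1}$, and rescale its domain into the given cube. □

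**Theorem 4.1** *Let $1\le j\le m-1$.*

(i) *If $j<k/\gamma$, there is an admissible $F$ with $H\subseteq\Sigma_j$.*

(ii) *If $j\ge k/\gamma$, there is an admissible $F$ with $\dim_H\Sigma_j=m-j+k/\gamma$.*

(iii) *If $j\ge k/\gamma$, there is an admissible $F$ such that for every $u\in H$ and every $\theta>\theta_j$,*

$$\limsup_{\tau\to0^+}\ \tau^{-\theta}\sup_{b\in[0,1]^k}\mathrm w_j(S_\tau(b,u))=+\infty.$$

*Proof* (i) Apply Lemma 4.2 in $[0,1]^k$ with $d=j\gamma$ and $s=j$. Put $\varepsilon_\xi:=1$ and $t_\xi:=\phi(\xi)$. Then (4.2) follows from (4.1), and the sets $P_\xi$ cover $\mathbb R^{m-1}$. Lemma 4.1 gives the conclusion.

For (ii) and (iii), choose $d_n\in(0,k)$ with $d_n\to k$, and let $I_n:=[2\cdot4^{-n},3\cdot4^{-n}]^k$ for $n\ge1$. We shall take $E=\bigcup_nE_n$ with $E_n\subseteq I_n$. On $E_n$ we shall set $\varepsilon_\xi=\varepsilon_n$ and $t_\xi=\phi_n(\xi)$, where

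$$j\varepsilon_n^2\le4^{-n\gamma}.\tag{4.4}$$

The distance from $I_n$ to any later cube is at least $4^{-n}$. So (4.1) and (4.4) give (4.2), with $K=1$, for points in different sets $E_n$. It remains to arrange (4.2) within each $E_n$.

(ii) Take $E_n$, $\phi_n$ and $L_n$ from Lemma 4.2 with $d=d_n$ and $s=d_n/\gamma$. Choose $\varepsilon_n$ so small that (4.4) holds and $\sqrt j\,\varepsilon_n^2L_n\le1$. Then (4.2) holds within $E_n$. By Lemma 4.1, $\Sigma_j$ contains

$$\{\lambda(-p,1):\lambda>0,\ p\in\varepsilon_n\phi_n(E_n)\times\mathbb R^{m-1-j}\},$$

which has dimension $m-j+d_n/\gamma$. Letting $n\to\infty$ gives the lower bound. The upper bound is Theorem 2.1(ii).

(iii) Take $\tilde E_n\subseteq I_n$, $\phi_n$ and $L_n$ from Lemma 4.2 with $d=d_n$ and $s=j$. Put $\beta_n:=d_n/j$, which is less than $\gamma$. For $\delta_n>0$, let $E_n$ be a maximal $\delta_n$-separated subset of $\tilde E_n$, and define $\varepsilon_n$ by

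$$\sqrt j\,L_n\varepsilon_n^2=\delta_n^{\gamma-\beta_n}.$$

Choose $\delta_n<1/n$ so small that (4.4) holds and

$$\Big|\frac{\log\varepsilon_n}{\log\delta_n^\gamma}-\frac12\Big(1-\frac{d_n}{j\gamma}\Big)\Big|<\frac1n.\tag{4.5}$$

For distinct $\xi,\xi'\in E_n$, inequality (4.1) gives

$$\|g_\xi-g_{\xi'}\|_\infty\le\delta_n^{\gamma-\beta_n}\|\xi-\xi'\|^{\beta_n}\le\|\xi-\xi'\|^\gamma.$$

So Lemma 4.1 applies.

Let $u=\lambda(-p,1)\in H$. Since $\phi_n(\tilde E_n)=[0,1]^j$, there is $\xi\in E_n$ with $\mathrm d(p,P_\xi)\le\varepsilon_nL_n\delta_n^{\beta_n}$. By (4.3), $\mathrm w_j(S_{\tau_n}(\xi,u))\ge\varepsilon_n/2$ for $\tau_n:=2\lambda\delta_n^\gamma$. By (4.5), $\log\varepsilon_n/\log\tau_n\to\theta_j$. Hence $\varepsilon_n\tau_n^{-\theta}\to\infty$ for every $\theta>\theta_j$. □

Thus the order in Theorem 3.2 cannot be raised above $(\gamma-1)/(2\gamma)$, and the restriction to one parameter is necessary, even for feasible points.

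**Corollary 4.1** *Let $m\ge2$, and consider the estimate*

$$\mathrm d(x,S(b,u))\le C\big(\langle u,x\rangle-v(b,u)\big)^\theta,\qquad\forall\,b\in[0,1]^k,\ x\in S_1(b,u).\tag{4.6}$$

(i) *If $k=1$, there is an admissible $F$ such that, for almost every $u\in D$, (4.6) fails for all $C$ and all $\theta>(\gamma-1)/(2\gamma)$.*

(ii) *If $k\ge2$, there is a convex admissible $F$ such that, for almost every $u\in D$, (4.6) fails for all $C$ and all $\theta>0$.*

*Proof* Use Theorem 4.1(iii) with $j=1$. For (ii), apply it with two parameters and $\gamma=2$, so that $\theta_1=0$, and let $G$ be independent of the remaining parameters. In both cases, Theorem 2.1 and Lemma 3.2 show that for almost every $u\in D$ all the sets $S(b,u)$ are singletons. For such $u$, (4.6) would give $\mathrm w_1(S_\tau(b,u))\le C\tau^\theta$ for all $b\in[0,1]^k$ and $\tau\le1$. This contradicts Theorem 4.1(iii). □

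**Remark 4.1** Uniqueness requires both $\gamma>1$ and the restriction to interior right-hand sides.

For $k=1$, let $G(y)\subset\mathbb R^2$ be the segment with endpoints $\pm(\cos y,\sin y)$. This multifunction is Lipschitz with convex values, hence 1-paraconvex. Every linear cost is constant on one of its values.

For $k=2$, let the graph of $G$ be the convex hull of $\{(y,\pm y):\|y\|=1\}\subset\mathbb R^2\times\mathbb R^2$. Then $G(b)=[-b,b]$ for $\|b\|=1$. So every cost has more than one minimizer at some boundary point $b$ of $F(X)$.

## References

1. Alexandrov, A.D.: Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. Leningrad State Univ. Ann., Math. Ser. **6**, 3–35 (1939)
2. Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Am. Math. Soc. **117**, 279–283 (1993)
3. Bernard, P.: On the number of Mather measures of Lagrangian systems. Arch. Ration. Mech. Anal. **197**, 1011–1031 (2010)
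4. Bernard, P., Contreras, G.: A generic property of families of Lagrangian systems. Ann. Math. **167**, 1099–1108 (2008)
5. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117 (2009)
6. Christensen, J.P.R.: On sets of Haar measure zero in abelian Polish groups. Isr. J. Math. **13**, 255–260 (1972)
7. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
8. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Am. Math. Soc. **139**, 2519–2527 (2011)
9. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
10. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
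11. Huang, H., Li, R.: Global error bounds for γ-paraconvex multifunctions. Set-Valued Var. Anal. **19**, 487–504 (2011)
12. Jourani, A.: Open mapping theorem and inversion theorem for γ-paraconvex multivalued mappings and applications. Stud. Math. **117**, 123–136 (1996)
13. Klartag, B.: On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. **16**, 1274–1290 (2006)
14. Larman, D.G., Rogers, C.A.: Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body. Proc. Lond. Math. Soc. **23**, 683–698 (1971)
15. Li, W., Singer, I.: Global error bounds for convex multifunctions and applications. Math. Oper. Res. **23**, 443–462 (1998)
16. Mañé, R.: Generic properties and problems of minimizing measures of Lagrangian systems. Nonlinearity **9**, 273–310 (1996)
17. Mather, J.N.: Action minimizing invariant measures for positive definite Lagrangian systems. Math. Z. **207**, 169–207 (1991)
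18. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
19. Pavlica, D., Zajíček, L.: Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. Indiana Univ. Math. J. **55**, 1195–1207 (2006)
20. Pavlica, D., Zajíček, L.: On the directions of segments and r-dimensional balls on a convex surface. J. Convex Anal. **14**, 149–167 (2007)
21. Robinson, S.M.: Regularity and stability for convex multivalued functions. Math. Oper. Res. **1**, 130–143 (1976)
22. Rolewicz, S.: On γ-paraconvex multifunctions. Math. Jpn. **24**, 293–300 (1979)
23. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
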